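# The arithmetic cost of the discounted online Newton method for time series prediction

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how many arithmetic operations one round of the discounted online Newton step (D-ONS) requires when its regressor is a sliding window of $n$ samples. The answer depends on whether the regularizer is discounted along with the data. If it is, the exact Newton step can be computed with $n^{\omega-1+o(1)}$ operations per round, where $\omega$ is the exponent of matrix multiplication, and this is optimal for quadratic memory. If the regularizer is kept fixed, as in D-ONS, every exact implementation needs $\Omega(n^{3/2})$ operations per round, and $n^{1+1/(4-\omega)+o(1)}$ suffice. Both algorithms are subquadratic, and the two recursions are separated by a power of $n$. The lower bounds use no unproved hypothesis.**

## I. Introduction

A standard way to predict an ARIMA process online is to approximate it by a long autoregression and fit the $n$ coefficients with the online Newton step (ONS) [2]–[4]. To follow a drifting model, Ding, Yuan, and Jovanović [1] build the preconditioner from the gradients $\nabla_t$ by
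$$P_t=(1-\gamma)P_0+\gamma P_{t-1}+\nabla_t\nabla_t^\top ,\qquad P_0=\epsilon I .$$
The first term distinguishes their method, D-ONS, from the earlier discounting scheme [5]. It keeps $P_t\succeq\epsilon I$ for all time.

It is stated in [1] that the Sherman–Morrison formula updates $P_t^{-1}$. That formula does not apply directly, because $P_t-\gamma P_{t-1}$ has full rank. On the other hand, consecutive regressors are shifts of one another, and on such regressors recursive least squares runs in $O(n)$ operations per round [6]. That method does not apply either: it needs constant or geometric sample weights, whereas ONS weights each sample by a squared loss derivative. What, then, does a round of D-ONS cost, and does the term $(1-\gamma)P_0$ have a price?

**Our contribution:** We prove the following bounds on the exponent of $n$ in the amortized cost of an exact round, not counting projections.

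| Recursion | Lower bound | Upper bound |
|---|---|---|
| ONS [3], [4] and discounting as in [5] | $\omega-1$ with $n^{2+o(1)}$ memory; $\omega/2$ with any memory | $\omega-1$ |
| D-ONS [1] | $3/2$ with any memory | $1+1/(4-\omega)$ |

With $\omega<2.372$ [7], the upper bounds are below $1.372$ and $1.615$. With the recently announced $\omega\le 9/4$ [8], they are at most $5/4$ and $11/7$. In particular, exact D-ONS is polynomially more expensive than the method it modifies.

**Related work:** The same matrix recursion appears in adaptive filtering as exponential resetting [9] and leaky least squares [10], where the aim has been to get back to quadratic cost. Dynamic normal forms [11] handle rank-one updates of generic matrices in nearly quadratic time. Recent work on ONS removes the Mahalanobis projection but retains an $O(n^2)$ update [12], while sketching lowers the cost by changing the iterates [13]. For unstructured regressors, [14] gives quadratic lower bounds conditional on the online matrix-vector conjecture. We know of no earlier subquadratic exact algorithm, or superlinear lower bound, for the sliding-window recursions above.

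Our algorithms combine three known ideas: splitting a sliding window into old and recent samples, as in fast exact LMS [15]; matrix inverse maintenance with look-ahead [16], [17]; and polynomial kernel bases [18]. Our lower bounds apply dimension counting [19, Ch. 5] to the registers read during a time window, in the spirit of [20]. They also use Strassen's passage from programs to tensor rank [21] and the Borel fixed-point technique for border rank [22].

**Paper outline:** Section II defines the recursions and the cost model. Section III presents the algorithm and the theorems, which are proved in Sections IV and V. Section VI lists what remains open.

## II. Online Newton Updates for ARIMA Prediction

Section II-A puts the methods in a common form, and Section II-B explains how operations are counted.

### A. Persistent and Fading Regularizers

Let $y_t$ be the differenced series, with $y_t=0$ for $t\le0$, and let $x_t=(y_{t-1},\dots,y_{t-n})^\top$. In the notation of [1], $y_t=\nabla^dX_t$ and $n=p+m$. The loss depends on the parameter $\theta_t$ through the forecast $\theta_t^\top x_t$, so its gradient is $\nabla_t=c_tx_t$ for a scalar $c_t$. For $\epsilon,\eta>0$, $\gamma\in(0,1]$, and $B_0=0$, consider
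$$B_t=\gamma B_{t-1}+c_t^2x_tx_t^\top,\qquad P_t=\epsilon_tI+B_t,\qquad \theta_{t+1}=\theta_t-\tfrac1\eta P_t^{-1}\nabla_t. \tag{1}$$
We call the regularizer *persistent* if $\epsilon_t=\epsilon$, which gives D-ONS. We call it *fading* if $\epsilon_t=\gamma^t\epsilon$, which gives the scheme of [5]. For $\gamma=1$, both reduce to ONS.

The method in [1] also projects $\theta_{t+1}$ onto $[-1,1]^n$. Our upper bounds do not count the quadratic program needed when this projection is active. Our lower bounds use only inputs on which it is inactive, so they hold with or without it.

### B. Cost Model

An *implementation* is a deterministic program with real registers. One operation does one of the following:

- reads an input or outputs a register;
- branches on the sign of a register;
- stores $\phi(g,g')$, where $g,g'$ are register contents and $\phi$ is smooth on an open subset of $\mathbb R^2$.

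The next operation, including its addresses and constants, may depend arbitrarily on the outcomes of earlier branches. Round $t$ begins when $y_t$ is read, and $\theta_{t+1}$ must be output during that round. Our algorithms use only $+,-,\times,\div$, constants, and branches.

An implementation has *cost* $\mathsf C$ if, for all $T$ and all inputs, the first $T$ rounds take at most $\mathsf CT+C_0$ operations. The constant $C_0$ may depend on the parameters but not on $T$, so preprocessing is free. The *memory* $\mathsf M\le\infty$ is the number of registers.

We fix any $\tau\in(\omega,5/2]$. Matrices of order $n$ can then be multiplied and inverted with $O(n^\tau)$ operations and $O(n^2)$ registers. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$ [19, Chs. 15–16]. The notation $\tilde O$ hides powers of $\log n$.

## III. Main Results

The algorithm is given in Section III-A and the bounds in Section III-B.

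### A. Blocked Online Newton Method

Put $A_t=\gamma^{-t}B_t$ and $\lambda_t=\gamma^{-t}\epsilon_t$, so that
$$P_t^{-1}\nabla_t=\gamma^{-t}c_t(\lambda_tI+A_t)^{-1}x_t .$$
The shift $\lambda_t$ lies in a set $\Lambda$, where $\Lambda=\{\epsilon\}$ in the fading case and $\Lambda=(0,\infty)$ in the persistent case.

Although future regressors are unknown, the next $k\le n$ of them lie in a known subspace of dimension at most $2k$. For $t$ in an interval $\mathcal I=(a,a+k]$, let $\bar x_t$ be $x_t$ with every sample $y_s$, $s>a$, replaced by zero. The matrix
$$W_{\mathcal I}=[\,\bar x_{a+1},\dots,\bar x_{a+k},\,e_1,\dots,e_k\,]$$
is known after round $a$, and
$$x_t=\bar x_t+\sum_{a<s<t}y_se_{t-s}=:W_{\mathcal I}b_t .$$
Likewise, if $\mathcal J=(a',a'+k/2]$ is either half of $\mathcal I$, then $W_{\mathcal J}=W_{\mathcal I}C_{\mathcal J}$. The $2k\times k$ matrix $C_{\mathcal J}$ consists of zeros, ones, and samples known after round $a'$. Finally, for $a\le t\le a+k$,
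$$A_t=A_a+W_{\mathcal I}\Sigma_tW_{\mathcal I}^\top,\qquad \Sigma_t:=\sum_{a<s\le t}\gamma^{-s}c_s^2b_sb_s^\top . \tag{2}$$

A *representation* of $\mathcal I$ is a pair $N(\lambda)\in\mathbb R^{n\times2k}$, $D(\lambda)\in\mathbb R^{2k\times2k}$ such that, for all $\lambda\in\Lambda$, the matrix $D(\lambda)$ is invertible and
$$(\lambda I+A_a)N(\lambda)=W_{\mathcal I}D(\lambda). \tag{3}$$
We write $D_t=D+\Sigma_tW_{\mathcal I}^\top N$. Section IV shows how to compute the representations used below.

**Algorithm 1** Blocked Online Newton Step

1. **Input:** powers of two $k_0\le K$, with $n/4<K\le n/2$.
2. For each epoch $\mathcal I=(a,a+K]$, $a=0,K,2K,\dots$, form $A_a$, compute a representation of $\mathcal I$, and visit $\mathcal I$.
3. To visit an interval longer than $k_0$, take its two halves in order. For each, derive a representation from that of the parent, then visit it.
4. To visit an interval of length $k_0$, in each of its rounds $t$ receive $c_t$ and return $\gamma^{-t}c_tN(\lambda_t)D_t(\lambda_t)^{-1}b_t$.

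### B. Complexity Bounds

**Theorem 1 (Subquadratic Updates):** For arbitrary sequences $y_t,c_t$ revealed online, Algorithm 1 returns exactly $P_t^{-1}\nabla_t$ in round $t$. It can be run with

(i) cost $O(n^{\tau-1})$ and memory $O(n^2)$ for the fading regularizer;

(ii) cost $\tilde O(n^{1+1/(4-\tau)})$ for the persistent regularizer.

The lower bounds already hold for the quadratic loss.

**Assumption 1 (The implementation):** (i) We have $\theta_1=0$ and $c_t=\theta_t^\top x_t-y_t$. (ii) For each $T$, the implementation outputs the iterates (1) for all $(y_1,\dots,y_T)$ in some neighborhood of zero.

Part (ii) asks for correctness only on series of arbitrarily small amplitude. On such series the projection is inactive, and any prescribed gradient and exp-concavity bounds hold.

**Theorem 2 (Price of the Persistent Regularizer):** Let Assumption 1 hold for the persistent regularizer, with any $\epsilon,\eta>0$ and $\gamma\in(0,1)$. Then, whatever the memory,
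$$\mathsf C\ \ge\ \lfloor\sqrt n\rfloor^3/16 .$$

**Theorem 3 (Matrix Multiplication Is Necessary):** Let Assumption 1 hold for either regularizer, with any $\epsilon,\eta>0$, $\gamma\in(0,1]$, and $n\ge12$. Then, for an absolute constant $c>0$,
$$\mathsf M\ge c\,n^2,\qquad \mathsf C\,\mathsf M\ge c\,n^{\omega+1},\qquad \mathsf C\ge c\,n^{\omega/2}.$$

**Remark 1:** For ONS and the fading scheme, the optimal product of cost and memory is $n^{\omega+1+o(1)}$. These methods admit cost $n^{1+o(1)}$, like recursive least squares, if and only if $\omega=2$. D-ONS never does. If $\omega=2$, its exponent is exactly $3/2$.

**Remark 2:** Exactness is essential in Theorem 2. Suppose $\gamma\ge1-1/(2n)$. Within an epoch starting after round $a$, all shifts lie in $[\lambda_a,4\lambda_a/3]$. Choose distinct nodes $\mu_1,\dots,\mu_r$ in this interval, with Lagrange polynomials $L_j$. For $\alpha\ge0$,
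$$1-(\lambda+\alpha)\sum_j\frac{L_j(\lambda)}{\mu_j+\alpha}=\prod_j\frac{\mu_j-\lambda}{\mu_j+\alpha},$$
because both sides have degree at most $r$ and agree at the nodes and at $-\alpha$. On the interval, the product is at most $3^{-r}$ in absolute value. Taking $\alpha$ to be an eigenvalue of $A_t$ shows that $\sum_jL_j(\lambda_t)(\mu_jI+A_t)^{-1}x_t$ approximates $(\lambda_tI+A_t)^{-1}x_t$ with relative error $3^{-r}$. Each term has a constant shift during the epoch, so the algorithm of Theorem 1(i) computes it. Hence each D-ONS direction can be obtained to relative error $\delta$ at cost $O(n^{\tau-1}\log(1/\delta))$.

## IV. Proof of Theorem 1

The first lemma shows that step 4 is correct.

**Lemma 4:** Let $(N,D)$ represent $\mathcal I=(a,a+k]$. For $a\le t\le a+k$ and $\lambda\in\Lambda$, the matrix $D_t(\lambda)$ is invertible and $(\lambda I+A_t)N=W_{\mathcal I}D_t$.

*Proof:* The identity follows from (2) and (3). Moreover,
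$$D_t=\big(I+\Sigma_tW_{\mathcal I}^\top(\lambda I+A_a)^{-1}W_{\mathcal I}\big)D .$$
A product of two positive semidefinite matrices has nonnegative eigenvalues, so the first factor is invertible. ∎

In both cases, forming $A_a$ from its value in the previous epoch takes $O(n^\tau)$ operations, or $O(n^{\tau-1})$ per round.

**Fading regularizer.** Take $k_0=1$ and $D=I$ throughout. At the root, set $N=(\epsilon I+A_a)^{-1}W_{\mathcal I}$. By Lemma 4, the half $\mathcal J$ that starts after round $a'$ is represented by $(ND_{a'}^{-1}C_{\mathcal J},I)$.

For a parent of length $k$, this needs $O(n/k)$ products and one inversion of order $O(k)$, hence $O(nk^{\tau-1})$ operations. Dividing by $k$ and summing over powers of two gives $\sum_kO(nk^{\tau-2})=O(n^{\tau-1})$ per round. One interval of each length is active and stores $O(nk)$ numbers. This proves (i).

**Persistent regularizer.** Now $N$ and $D$ are polynomial in $\lambda$. For a vector $s$ of nonnegative integers, write $|s|=\sum_is_i$, and define the *$s$-degree* of a polynomial column $u$ as $\max_i(s_i+\deg u_i)$. A *kernel basis* of a polynomial matrix is a basis of its right kernel as an $\mathbb R[\lambda]$-module. We use the following result of Zhou, Labahn, and Storjohann.

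**Lemma 5 ([18, Secs. 3–4]):** Let $F$ be an $h\times h'$ polynomial matrix with $h\le h'=O(h)$ and $h\le n$. Suppose its column degrees are bounded by $s$, where $|s|\le n$. Each of the following takes $\tilde O(h^{\tau-1}n)$ operations:

(a) when $F$ has full row rank, computing a kernel basis whose $s$-degrees sum to at most $|s|$;

(b) computing $FU$, when $U$ has $O(h)$ columns and the $s$-degrees of its nonzero columns sum to at most $n$.

A kernel basis $Z$ has full column rank at every $\lambda_0\in\mathbb R$. Otherwise $Z(\lambda_0)u=0$ for some constant $u\ne0$, and $Zu/(\lambda-\lambda_0)$ would be a polynomial kernel vector with nonpolynomial coordinates in the basis.

We maintain the invariant that the column degrees of $N$ and $D$ are bounded by a vector $s$ with $|s|\le n$.

At the root, let $\binom ND$ be a kernel basis of $[\lambda I+A_a,\,-W_{\mathcal I}]$, computed with the degree bounds $(1,\dots,1,0,\dots,0)$. Then (3) and the invariant hold. If $\lambda>0$ and $D(\lambda)u=0$, then (3) gives $N(\lambda)u=0$, so $u=0$. This step takes $\tilde O(n^\tau)$ operations.

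For the half $\mathcal J=(a',a'+k/2]$ of an interval $\mathcal I$ of length $k$, compute a kernel basis $\binom U{D'}$ of
$$[\,D_{a'},\,-C_{\mathcal J}\,]$$
with the degree bounds $(s,0)$. This $2k\times3k$ matrix has full row rank by Lemma 4, so $D'$ is $k\times k$. Put $N'=NU$. Then
$$(\lambda I+A_{a'})N'=W_{\mathcal I}D_{a'}U=W_{\mathcal I}C_{\mathcal J}D'=W_{\mathcal J}D'.$$
If $\lambda>0$ and $D'(\lambda)u=0$, then $D_{a'}(\lambda)U(\lambda)u=0$. Hence $U(\lambda)u=0$ and $u=0$. Thus $(N',D')$ represents $\mathcal J$. The $(s,0)$-degrees of the basis bound the column degrees of $N'$ and $D'$, so the invariant is preserved.

We next count operations. The coefficients of $N$ form a constant matrix with $n$ rows and at most $n+2k$ columns. Thus $W_{\mathcal I}^\top N$ and $D_{a'}$ cost $O(n^2k^{\tau-2})$. The kernel basis costs $\tilde O(nk^{\tau-1})$. Applying Lemma 5(b) to $O(n/k)$ row blocks gives $NU$ in $\tilde O(n^2k^{\tau-2})$ operations. Summed over all levels, the cost is $\tilde O(n^2k_0^{\tau-3})$ per round.

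On entering a leaf, evaluate $N$, $D$, and $W_{\mathcal I}^\top N$ at its $k_0$ shifts, which are known in advance. An entry of degree at most $s_j$ takes $\tilde O(s_j+k_0)$ operations by fast multipoint evaluation [19, Ch. 3]. The total is $\tilde O(n(n+k_0^2))$. Each execution of step 4 then takes $O(k_0^\tau+nk_0)$ operations. The cost per round is therefore
$$\tilde O\big(n^2k_0^{\tau-3}+nk_0+k_0^\tau\big).$$
Choose $k_0$ within a factor of two of $n^{1/(4-\tau)}$. The first two terms balance, and $\tau\le5/2$ gives $k_0^\tau=O(nk_0)$. This proves (ii). ∎

## V. Proofs of Theorems 2 and 3

The *state* after round $a$ is $z=(\theta_{a+1},B_a,x_{a+1})$. Despite the shift structure of the regressors, the reachable states contain an open set. Appendix A proves this in the following form.

**Lemma 6:** Let Assumption 1(i) hold and let $a\ge8n^2$. On a dense subset of $\mathbb R^a$, the map $(y_1,\dots,y_a)\mapsto z$ has a differential that is onto $\mathbb R^n\times\mathrm{Sym}_n\times\mathbb R^n$.

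For any state $z=(\theta,B,x)$ with $B\succ0$ and any continuation $v=(y_{a+1},\dots,y_{a+k})$, recursion (1) defines the increments
$$\Delta_i(z,v)=\eta(\theta_{a+i+1}-\theta_{a+i}),\qquad i=1,\dots,k .$$
They are real-analytic in $(z,v)$. We write $\Delta=(\Delta_1,\dots,\Delta_k)$ and let $\partial$ denote differentiation with respect to $B$.

The *rank* of a complex bilinear map $H$ is the least number of terms in an expression $H(E,F)=\sum_l\alpha_l(E)\beta_l(F)J_l$, with linear forms $\alpha_l,\beta_l$ and vectors $J_l$. The maps of *border rank* at most $\varrho$ are the closure of those of rank at most $\varrho$, and they form an algebraic set.

Let $\mathcal X(S,\varrho)$ be the set of bilinear maps that have border rank at most $\varrho$ after the target space is divided by some subspace $L$ of dimension at most $S$. Membership is preserved when the arguments or the value are composed with linear maps.

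In each format, $\mathcal X(S,\varrho)$ is an algebraic set. Indeed, we may take $L$ of the largest permitted dimension. The admissible pairs $(H,L)$ are then defined by polynomial equations in each affine chart of the Grassmannian, and projection along a projective variety is closed.

**Lemma 7:** Let Assumption 1 hold and let $k\ge1$. There are integers $a$, $R\le2k\mathsf C$, and $S\le\min(\mathsf M,2R)$ with the following property. For every state $z$ with $B\succ0$, every $r\ge1$, and all $v^1,\dots,v^r\in\mathbb R^k$, the map $\Psi=(\Delta(z,v^1),\dots,\Delta(z,v^r))$ satisfies

(a) $\operatorname{rank}\partial\Psi\le S$;

(b) $\partial^2\Psi\in\mathcal X(S,2rR)$.

Here $R$ counts the operations in a window of $k$ rounds, and $S$ counts the previously stored values that they read. The bound $S$ does not grow with $r$, because all continuations share these values. The next lemma shows that $S$ stored values cannot help with many independent matrix products at once.

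**Lemma 8:** Let $h$ be a multiple of $4$, let $r\le h$ and $8S\le rh^2$, and put $l=\lfloor h/r\rfloor$. Let $H_0$ send matrices $E_\nu\in\mathbb C^{h\times l}$ and $F_\nu\in\mathbb C^{l\times h}$ to $(E_\nu F_\nu)_{\nu=1}^r$. If $H_0\in\mathcal X(S,\varrho)$, then $\varrho\ge(h/4)^\omega$.

Lemmas 7 and 8 are proved in Appendix B.

### A. Proof of Theorem 2

Let $\kappa=\lfloor\sqrt n\rfloor$ and apply Lemma 7 with $k=2\kappa$. Note that $k-1\le n$.

Since $\kappa^2\le n$, there are orthonormal vectors $q_{jl}$, $1\le j,l\le\kappa$, with $e_j=\kappa^{-1/2}\sum_lq_{jl}$. To obtain them, take any orthonormal family and rotate its $\kappa$ normalized sums onto $e_1,\dots,e_\kappa$. Define $B$ by $Bq_{jl}=l\,q_{jl}$, and let it be the identity on the orthogonal complement. Take $z=(0,B,0)$.

Lemma 7(a) holds for every finite family of continuations. Hence
$$\mathcal N=\{E\in\mathrm{Sym}_n:\ \partial\Delta(z,v)[E]=0\text{ for all }v\}$$
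has codimension at most $S$.

Starting from $\theta=0$ and $x=0$, we have
$$x_{a+i}=\sum_{j<i}v_{i-j}e_j,\qquad c_{a+i}=-v_i+O(\|v\|^3),\qquad B_{a+i}=\gamma^iB+O(\|v\|^4).$$
The Taylor expansion in $v$, valid for every positive definite $B$, is therefore
$$\Delta_i=\sum_{j<i}v_iv_{i-j}(\epsilon I+\gamma^iB)^{-1}e_j+O(\|v\|^4).$$
Differentiate in a direction $E\in\mathcal N$ and compare the coefficients of the distinct monomials $v_iv_{i-j}$. This gives
$$E\,(\epsilon I+\gamma^iB)^{-1}e_j=0\qquad\text{for } j\le\kappa<i\le2\kappa ,$$
or equivalently
$$\sum_{l=1}^\kappa\frac{Eq_{jl}}{\epsilon\gamma^{-i}+l}=0 .$$

The numbers $\epsilon\gamma^{-i}$ are distinct. This is where we use both persistence and $\gamma<1$. The Cauchy matrix $[1/(\epsilon\gamma^{-i}+l)]_{i,l}$ is thus invertible, and $Eq_{jl}=0$ for all $j,l$. Consequently $\mathcal N$ has codimension at least $\kappa^2(\kappa^2+1)/2$, and
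$$\kappa^4/2\le S\le2R\le8\kappa\,\mathsf C .\qquad∎$$

### B. Proof of Theorem 3

Let $h=4\lfloor n/12\rfloor$ and apply Lemma 7 with $k=2h$. For $\zeta>0$, consider the state and continuation
$$z=(0,\ \zeta^{-6}Q,\ \zeta^{-2}e_1),\qquad y_{a+i}=\zeta^{-1}u_i,\quad u_i\ne0 .$$
Rescale by setting $\tilde x_i=\zeta^2x_{a+i}$, $\tilde c_i=\zeta c_{a+i}$, $\tilde B_i=\zeta^6B_{a+i}$, and $\tilde\theta_i=\zeta^{-3}\theta_{a+i}$. Recursion (1) becomes
$$\tilde x_i=e_i+\zeta\sum_{j<i}u_{i-j}e_j,\qquad \tilde c_i=\zeta^2\tilde\theta_i^\top\tilde x_i-u_i,\qquad \tilde B_i=\gamma\tilde B_{i-1}+\tilde c_i^2\tilde x_i\tilde x_i^\top,$$
$$\zeta^{-3}\Delta_i=\eta(\tilde\theta_{i+1}-\tilde\theta_i)=-\tilde c_i\big(\zeta^6\epsilon_{a+i}I+\tilde B_i\big)^{-1}\tilde x_i ,$$
with $\tilde B_0=Q$ and $\tilde\theta_1=0$. These expressions are analytic near $(\zeta,Q)=(0,I)$. At $\zeta=0$, the last one equals $u_i\gamma^{-i}\Phi_i(Q)$, where
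$$\Phi_i(Q)=\Big(Q+\sum_{j\le i}\gamma^{-j}u_j^2e_je_j^\top\Big)^{-1}e_i .$$
Conditions (a) and (b) of Lemma 7 are closed and are preserved by rescaling. They therefore hold for the derivatives of $\Phi$ at $Q=I$, jointly for any $r$ choices of $u$.

Let $\mathcal K_1,\mathcal K_2,\mathcal K_3$ be the first three consecutive blocks of $h$ coordinates. Put $w_j=1/(1+\gamma^{-j}u_j^2)$, which can take any value in $(0,1)$. Keep only the $h\times h$ output matrix
$$Y=\big[\,e_b^\top\Phi_i/w_i\,\big]_{b\in\mathcal K_3,\ i\in\mathcal K_2}.$$
At $Q=I$, the inverse defining $\Phi_i$ is $M=\operatorname{diag}(w_1,\dots,w_i,1,\dots,1)$. Its first derivative in a direction $\hat E$ is $-M\hat EM$. Thus the derivative of $Y$ is minus the $(\mathcal K_3,\mathcal K_2)$ block of $\hat E$, and (a) gives
$$S\ge h^2. \tag{4}$$

The second derivative of the inverse is $M\hat EM\hat FM+M\hat FM\hat EM$. Let $\hat E$ consist of a matrix $E$ in block $(\mathcal K_3,\mathcal K_1)$ and its transpose in the opposite block. Define $\hat F$ in the same way from a matrix $F$ in block $(\mathcal K_1,\mathcal K_2)$. The second product has zero rows in $\mathcal K_3$, so the second derivative of $Y$ is
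$$E\operatorname{diag}(w_1,\dots,w_h)F .$$
By (b) and closedness,
$$(E,F)\mapsto\big(E\operatorname{diag}(w^\nu)F\big)_{\nu=1}^r\quad\text{belongs to }\mathcal X(S,2rR) \tag{5}$$
for all $w^1,\dots,w^r\in[0,1]^h$.

Take $r=\lceil8S/h^2\rceil$, which is at most $9S/h^2$ by (4). There are two cases.

- If $r\le h$, let the $w^\nu$ be indicators of disjoint sets of size $\lfloor h/r\rfloor$. Then (5) is the map $H_0$, and Lemma 8 gives $(h/4)^\omega\le2rR\le18SR/h^2$.
- If $r>h$, then $S>h^3/8$, so $SR\ge S^2/2>h^6/128$.

In both cases $SR=\Omega(n^{\omega+2})$ with an absolute constant. Now $R\le4h\mathsf C$. The bound $S\le\mathsf M$, together with (4), gives the first two inequalities of the theorem. The bound $S\le2R$ gives the third. ∎

## VI. Concluding Remarks

Sliding regressors allow exact online Newton steps in subquadratic time, even with arbitrary gradient weights. With a fading regularizer and quadratic memory, the optimal exponent is $\omega-1$. The persistent regularizer of D-ONS forces any exact implementation to read order $n^2$ stored numbers within about $2\sqrt n$ rounds, which raises the exponent to at least $3/2$.

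The results concern exact arithmetic, and we make no claim about floating-point stability or practical speed. Three questions remain open: the exact exponent of D-ONS if $\omega>2$, the cost when only forecasts must be output, and the cost of active projections.

## Appendix

### A. Proof of Lemma 6

The state is real-analytic on $\mathbb R^a$, so it suffices to find one point where its differential is onto.

Put $y=\zeta u$ and $\xi_s=(u_{s-1},\dots,u_{s-n})^\top$. By (1), the rescaled state $(\zeta^{-2}\theta_{a+1},\zeta^{-4}B_a,\zeta^{-1}x_{a+1})$ extends analytically to $\zeta=0$, where it equals
$$\Big(\sum_{s\le a}\frac{u_s\xi_s}{\eta\epsilon_s},\quad \sum_{s\le a}\gamma^{a-s}u_s^2\xi_s\xi_s^\top,\quad \xi_{a+1}\Big). \tag{6}$$
Surjectivity of the differential is an open condition, so we need only check it for (6).

Let $u$ be a binary sequence made of $n+1$ groups: one isolated $1$ and, for each $b=1,\dots,n$, a pair of ones at distance $b$. Follow each group by at least $2n$ zeros. This needs at most $(n+1)(3n+1)\le8n^2$ entries. Up to nonzero factors, the partial derivatives of (6) at $u$ include:

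- $(e_j,0,0)$ for $1\le j\le n$, from the entry $j$ places after the isolated $1$;
- $(\ast,\ e_je_b^\top+e_be_j^\top,\ 0)$ for $1\le j\le b\le n$, from the entry $j$ places before the second $1$ of pair $b$;
- $(\ast,\ast,e_j)$ for $1\le j\le n$, from the last $n$ entries.

In the second item, the matrix term indexed by the perturbed time $s$ contributes nothing, since either $u_s=0$ or $\xi_s=0$. The only contribution comes from the second $1$ of the pair, whose regressor is $e_b$. These vectors span the state space. ∎

### B. Proofs of Lemma 7 and Lemma 8

*Proof of Lemma 7:* Fix a large $T$ and start with the neighborhood in Assumption 1(ii). Follow the program operation by operation. At a branch, the tested register is a smooth function on the current open set. Either it vanishes identically, or it has a fixed nonzero sign on a smaller nonempty open set. After finitely many steps we obtain an open box of inputs on which the program executes one fixed sequence of operations.

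Divide the rounds after $8n^2$ into windows of length $k$. For $T$ large enough, some window $(a,a+k]$ contains $R\le2k\mathsf C$ operations. These read $S\le\min(\mathsf M,2R)$ values stored before the window. Each such value is a smooth function of $(y_1,\dots,y_a)$.

By Lemma 6 and the implicit function theorem, the state map has a smooth right inverse, with values in the first $a$ factors of the box, on an open set $\mathcal Z$ of states. On $\mathcal Z$ we have $B\succeq0$, and hence $B\succ0$ by openness. Composing with the right inverse turns the stored values into smooth functions $f_1(z),\dots,f_S(z)$.

Thus, for $z\in\mathcal Z$ and $v$ in an open box, the outputs of the window are computed from $v,f_1,\dots,f_S$ by a fixed sequence of at most $R$ operations. Run $r$ copies on $v^1,\dots,v^r$, sharing the $f_j$. For an operation $\phi(g,g')$, the chain rule gives
$$\partial\phi=\phi_1\partial g+\phi_2\partial g',$$
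$$\partial^2\phi=\phi_1\partial^2g+\phi_2\partial^2g'+\partial g\otimes(\phi_{11}\partial g+\phi_{12}\partial g')+\partial g'\otimes(\phi_{21}\partial g+\phi_{22}\partial g').$$
By induction, the first derivative of every output lies in the span of the $\partial f_j$. Its second derivative lies in the span of the $\partial^2f_j$ and of at most $2rR$ rank-one forms $\pi_l$, which are common to all outputs. The same holds for the increments, since $\theta_{a+1}$ is held fixed by $\partial$.

This proves (a) on our open set. It also gives vectors $J_j,J'_l$ with
$$\partial^2\Psi=\sum_{j\le S}J_j\,\partial^2f_j+\sum_{l\le2rR}J'_l\,\pi_l .$$
Dividing the target by the span of $J_1,\dots,J_S$ proves (b) there.

Finally, (a) and (b) are systems of polynomial equations in the entries of $\partial\Psi$ and $\partial^2\Psi$. These entries are real-analytic on the connected set of all $(z,v^1,\dots,v^r)$ with $B\succ0$. The equations hold on a nonempty open subset, so they hold throughout. ∎

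*Proof of Lemma 8:* Consider the $S$-dimensional subspaces $L\subset(\mathbb C^{h\times h})^r$ modulo which $H_0$ has border rank at most $\varrho$. They form a nonempty closed subset of a Grassmannian.

This subset is invariant under $(Y_\nu)_\nu\mapsto(G_\nu Y_\nu G_\nu'^{\top})_\nu$, where $G_\nu,G'_\nu$ are invertible and upper triangular, because these factors can be absorbed into $E_\nu$ and $F_\nu$. Borel's theorem states that a connected solvable linear algebraic group acting on a nonempty complete variety has a fixed point [23, Thm. 10.4]. We may therefore take $L$ invariant.

The diagonal subgroup acts on the matrix units by distinct characters, so $L$ is spanned by matrix units. By triangular invariance, if $L$ contains unit $(i,j)$ of block $\nu$, it contains every unit $(i',j')$ of that block with $i'\le i$ and $j'\le j$.

Call a block *bad* if $L$ contains one of its units with $i,j>h/2$. Each bad block contributes more than $h^2/4$ to $\dim L$. Hence at most $4S/h^2\le r/2$ blocks are bad.

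The linear map that adds the lower right $h/2\times h/2$ corners of the remaining blocks vanishes on $L$. Its composition with $H_0$ thus has border rank at most $\varrho$. This composition multiplies an $h/2\times l'$ matrix by an $l'\times h/2$ matrix, where $l'\ge rl/2\ge h/4$. It therefore contains the product of two matrices of order $h/4$.

By Bini's theorem, multiplication of matrices of order $g$ has border rank at least $g^\omega$ [19, Ch. 15]. Hence $\varrho\ge(h/4)^\omega$. ∎
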